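# Identity Testing of Reversible Markov Chains with Arbitrarily Many Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identity testers for Markov chains require the observations to be Markov, a property that is usually lost when states are merged. We show that reversibility can replace this requirement. We observe a finite-valued function of an unknown reversible Markov chain on an *arbitrary* state space, along one trajectory with a stationary or warm start. The reference is a function of an irreducible reversible chain on $d$ states. Under the distance of Daskalakis, Dikkala and Gravin, applied to the observed processes, a trajectory of length $\tilde{\mathcal O}(d^2/\varepsilon^5)$ suffices for identity testing, whatever the size and mixing time of the unknown chain. The exponent of $d$ is optimal: for every $\alpha>0$, length $\Omega(d^{2-\alpha})$ is necessary at some constant $\varepsilon$. For fully observed references, the worst-case length is $\Theta(d/\varepsilon^2)$ for large $d$ and small $\varepsilon$. As a consequence, one can test whether a reversible system is described by $d$ hidden states without any upper bound on its true number of states.

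## 1 INTRODUCTION

In identity testing of Markov chains, one trajectory is used to decide whether an unknown chain equals a reference chain or is $\varepsilon$-far from it. The existing guarantees assume that the data form a Markov chain on the state space of the reference. Often this is the most doubtful part of the model. A diffusion is recorded through a partition of its state space, an ion channel is seen only as open or closed, and a Metropolis sampler is monitored through a summary statistic. The observations may then have arbitrarily long memory. Checking a finite-state model against such data is a standard task in molecular kinetics (Prinz et al., 2011).

In many such systems one knows that the underlying dynamics satisfies detailed balance, but has no useful bound on its number of states. We ask whether detailed balance alone makes testing possible. Without it the problem is hopeless, since a long deterministic cycle can imitate any reference for as long as we watch. We show that with it, and with a stationary or warm start, the sample complexity is polynomial in the size of the *reference* and does not depend on the size of the unknown chain.

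## 2 RELATED WORK AND MOTIVATION

Daskalakis et al. (2018), building on Kazakos (1978), measured the distance between chains $P,\bar P$ by $1-\rho(\sqrt{P\circ\bar P})$, where $\rho$ is the spectral radius and the product and root are entry-wise. For symmetric chains on $d$ states they proved a lower bound of $\Omega(d/\varepsilon)$ and an upper bound involving the hitting time. Cherapanamjeri and Bartlett (2019) obtained $\tilde{\mathcal O}(d/\varepsilon^4)$. Fried and Wolfer (2022), whose work is our starting point, obtained $\tilde{\mathcal O}(1/(\varepsilon^4\bar\pi_\star))$ for reversible chains with nearly equal stationary distributions. Here $\bar\pi_\star$ is the minimum stationary probability of the reference. Wolfer and Watanabe (2023) gave a reduction to the symmetric case, and Bensimon et al. (2026) studied estimation under the same loss. Wolfer and Kontorovich (2020) and Chan et al. (2021) used a row-wise distance. All these works assume Markov observations.

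For alternatives with unbounded memory, Ryabko (2019, Section 5.6.2) gives a test of the hypothesis that an ergodic process has at most $d$ hidden states. Its consistency is asymptotic and is not uniform over alternatives. Hidden Markov models of bounded size can be learned under rank conditions (Hsu et al., 2012) or with a conditional sampling oracle (Mahajan et al., 2023; Liu and Moitra, 2025). Burke and Rosenblatt (1958) showed that if a function of a stationary reversible chain is Markov, then the law of the next observation depends on the hidden state only through the current observation. Theorem 3.2 below is a finite-sample relative of this fact. We are not aware of an earlier identity tester whose guarantee is uniform over hidden state spaces of unbounded size.

Several of our tools are classical:

- Identity (1) is reflection positivity (e.g. Fröhlich et al., 1978).
- Lemma 4.2 combines forward and backward martingales, following Lyons and Zheng (1988) and Naor et al. (2006).
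- Lemma 5.3 is a regularized form of the weights of Lewis (1978), built with the contraction argument of Cohen and Peng (2015).
- The telescoping in Lemma 5.4 is familiar from the learning papers above.
- The lower bounds use random signs in the manner of Paninski (2008).

## 3 MAIN CONTRIBUTION

Fix a finite alphabet $\mathcal A$. A *hidden reversible chain* $H=(P,\pi,f)$ consists of a Markov kernel $P$ on any measurable space, a probability measure $\pi$ for which $P$ is reversible, and a measurable map $f$ into $\mathcal A$. We observe $Y_t=f(X_t)$, where $(X_t)_{t\ge0}$ evolves according to $P$. The start is *$M$-warm* if the law of $X_0$ is at most $M\pi$. Thus $M=1$ is the stationary start.

A *reference with $d$ states* is an irreducible hidden reversible chain $\bar H=(\bar P,\bar\pi,\bar f)$ on $[d]=\{1,\dots,d\}$. It is *fully observed* if $\mathcal A=[d]$ and $\bar f$ is the identity. We compare $H$ and $\bar H$ by the distance of Definition 4.1. It depends only on the observed processes, and it equals the distance of Daskalakis et al. (2018) for fully observed irreducible chains.

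An *$(\varepsilon,\delta,M)$-tester of length $n$* for $\bar H$ reads $Y_0,\dots,Y_n$ from an unknown hidden reversible chain $H$ with an $M$-warm start. With probability at least $1-\delta$, it accepts if $H=\bar H$ and rejects if $\mathrm{Distance}(H,\bar H)\ge\varepsilon$. Throughout, $\varepsilon\in(0,1)$ and $\delta\in(0,2/5]$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Theorem 3.1.** *Every reference with $d$ states has an $(\varepsilon,\delta,M)$-tester of length*
$$\mathcal O\left(\frac{d^2}{\varepsilon^5}\log^6\frac{dM}{\varepsilon\delta}\right).$$
*The tester is randomized and runs in time polynomial in $d$, $1/\varepsilon$ and $M/\delta$.*

**Theorem 3.2.** *Every fully observed reference with $d$ states has an $(\varepsilon,\delta,M)$-tester of length*
$$n=\mathcal O\left(\frac{d}{\varepsilon^2}\log\frac M\delta\right)$$
*that runs in time $\mathcal O(n+d^2)$.*

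The gap between $d$ and $d^2$ is inherent.

**Theorem 3.3.** *The following hold even if the unknown chain is finite and irreducible.*

1. *Let $d\ge32$ be even and $\varepsilon\le1/32$. For the fully observed reference with all transition probabilities $1/d$, every $(\varepsilon,2/5,1)$-tester has length at least $cd/\varepsilon^2$.*
2. *Let $D\ge1$ be an integer, let $q\ge64D^2$ be a prime power, and let $d=q^{D+10}$ and $\varepsilon\le c/D^3$. For some reference with at most $d$ states, every $(\varepsilon,2/5,1)$-tester has length at least $c\,d^{\,2-20/(D+10)}$.*

The reference need not be known.

**Corollary 3.4.** *Let $|\mathcal A|\le d$. Given a trajectory of length $\mathcal O\big(d^4\varepsilon^{-5}\log^6\frac{dM}{\varepsilon\delta}\big)$ from a hidden reversible chain $H$ with an $M$-warm start, one can distinguish the following cases with probability at least $1-\delta$:*

- *$H$ is a reference with at most $d$ states;*
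- *$H$ is at distance at least $\varepsilon$ from every such reference.*

**Remark 3.5.**

1. A chain on $k$ states with random emissions from $m$ letters is a function of the chain of (state, letter) pairs, which is reversible if the original chain is. So ordinary reversible hidden Markov models are covered, with $d\le km$.
2. In the setting of Fried and Wolfer (2022), every start is $2/\bar\pi_\star$-warm. Theorem 3.2 then gives length $\mathcal O(d\varepsilon^{-2}\log(2/\bar\pi_\star))$ in place of $\tilde{\mathcal O}(\varepsilon^{-4}/\bar\pi_\star)$. Their closeness assumption may be replaced by any lower bound on $\min_i\pi(i)$, which enters only through its logarithm.
3. Taking $q\le128D^2$ in Theorem 3.3(2) gives the lower bound $d^2/\mathrm{polylog}(d)$ at $\varepsilon=c/\log^3d$, for infinitely many $d$. There Theorem 3.1 is optimal up to polylogarithmic factors. We do not claim that its dependence on $\varepsilon$ is optimal, or that the test in Corollary 3.4 is optimal or efficient.
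4. The lower bounds use alternatives whose observations are not Markov. They do not apply to the narrower problem of Daskalakis et al. (2018).
5. Neither reversibility nor the restriction on the start can be dropped (Proposition 8.2).

The proof of Theorem 3.1 has three steps. First, a positive distance forces the trajectory to keep visiting hidden states from which the next $\tilde{\mathcal O}(1/\varepsilon)$ letters are atypical for the reference. Second, this forces one of a few $d$-dimensional functions of the future to have a nonzero mean given the hidden state. Third, the square of that mean can be estimated even though the hidden state is never seen and may never recur, because the past read backwards is a second sample of the future.

## 4 PRELIMINARIES

Vectors are rows, $e_i$ is the $i$th standard basis vector, and $\bar\pi_\star=\min_i\bar\pi(i)$. We write $Y_s^t=(Y_s,\dots,Y_t)$, and $w^*$ is the reversal of a word $w$.

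**Hidden reversible chains.** The symbols $\mathbb P,\mathbb E$ refer to the stationary start, and $\mathbb P_x,\mathbb E_x$ to the start $x$. An $M$-warm start multiplies the probability of any event by at most $M$. It therefore suffices to prove the upper bounds for $M=1$ and then replace $\delta$ by $\delta/M$.

Let $\mu^\ell$ and $\mu^\ell_x$ be the laws of $Y_0^\ell$ under $\mathbb P$ and $\mathbb P_x$. Let $\bar\mu^\ell$ and $\bar\mu^\ell_i$ be the corresponding laws for the reference. For $z\in\mathbb R^d$, put $\bar\mu^\ell_z=\sum_iz(i)\bar\mu_i^\ell$. We omit $\ell$ when the argument determines it.

**The distance.**

**Definition 4.1.** Let $Z_n=\sum_{w\in\mathcal A^{n+1}}\sqrt{\mu(w)\bar\mu(w)}$ and define
$$\mathrm{Distance}(H,\bar H)=1-\limsup_{n\to\infty}Z_n^{1/n}.$$

For two fully observed irreducible chains, $Z_n=\sqrt{\pi\circ\bar\pi}\,\big(\sqrt{P\circ\bar P}\big)^n\mathbf 1^T$. By Gelfand's formula the distance is then $1-\rho(\sqrt{P\circ\bar P})$.

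**Reflection.** Under $\mathbb P$ and given $X_t=x$, the words $(Y_{t-\ell}^t)^*$ and $Y_t^{t+\ell}$ are independent by the Markov property. By reversibility both have law $\mu^\ell_x$. Hence, for every map $\psi$ from words to a Euclidean space,
$$\mathbb E\Big[\big\langle\psi((Y_{t-\ell}^t)^*),\psi(Y_t^{t+\ell})\big\rangle\,\Big|\,X_t=x\Big]=\big\|\mathbb E_x\psi(Y_0^\ell)\big\|^2.\tag{1}$$

The following lemma lets us use (1) along one trajectory without any mixing. It is proved in Appendix A.

**Lemma 4.2.** *Let $t_s=t_0+sL$ with $t_0\ge0$. For $s\in[N]$ let $U_s=u(X_{t_s-L},\dots,X_{t_s+L})$, where $|u|\le B$. Put $m(x)=\mathbb E[U_s\mid X_{t_s}=x]$ and $v(x)=\mathbb E[U_s^2\mid X_{t_s}=x]$. For $0<\lambda\le1/(2B)$ and $\beta>0$, with probability at least $1-4e^{-\beta}$,*
$$\Big|\sum_{s=1}^N\big(U_s-m(X_{t_s})\big)\Big|\le4\lambda\sum_{s=1}^Nv(X_{t_s})+\frac{2\beta}\lambda.$$
*In particular, for $0<\zeta\le B$, the left side exceeds $\zeta N$ with probability at most $4e^{-\zeta^2N/(32B^2)}$.*

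**Positive operators.** Let $K$ be a bounded self-adjoint operator on $L_2$ of a finite measure, and suppose that $K$ preserves nonnegativity. Then
$$\|K\|=\sup\{\langle u,Ku\rangle:\ u\ge0\text{ bounded},\ \|u\|=1\}\le\limsup_{N\to\infty}\langle1,K^N1\rangle^{1/N}.\tag{2}$$
The equality follows from $|\langle u,Ku\rangle|\le\langle|u|,K|u|\rangle$ and the density of bounded functions. For the inequality, Jensen's inequality for the spectral measure of $u$ gives
$$\langle u,Ku\rangle^{2N}\le\langle u,K^{2N}u\rangle\le\|u\|_\infty^2\langle1,K^{2N}1\rangle.$$

## 5 FROM THE DISTANCE TO OBSERVABLE RESIDUALS

### 5.1 Hidden states that imitate the reference

The distance is defined by a limit, and a priori the speed of convergence depends on the unknown chain. In this subsection we extract from it a statement about words of a fixed length. We start with a lower bound on $Z_n$.

**Lemma 5.1.** *Let $W_s=Y_{(s-1)L}^{sL}$. Then*
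$$Z_{NL}\ge\mathbb E\sqrt{\frac{\bar\mu(Y_0^{NL})}{\prod_{s=1}^N\mu_{X_{(s-1)L}}(W_s)}}.$$

*Proof.* Let $\Pi$ be the denominator, which is almost surely positive. For a fixed word $w$, conditioning on one block at a time gives $\mathbb E[1\{Y_0^{NL}=w\}/\Pi]\le1$. By Cauchy–Schwarz, $\mathbb E[1\{Y_0^{NL}=w\}/\sqrt\Pi]\le\sqrt{\mu(w)}$. Multiply by $\sqrt{\bar\mu(w)}$ and sum over $w$. ∎

Fix $\eta=10^{-3}$. Given $L$ and $R$, define the set of hidden states that imitate the reference by
$$G=\Big\{x:\ \mu_x^L\big(\{w:\mu_x(w)>R\bar\mu(w)\}\big)\le\eta\Big\}.$$

**Lemma 5.2.** *Suppose that $\mathrm{Distance}(H,\bar H)\ge\varepsilon$ and*
$$d^{3/2}\sqrt R\,(1-\varepsilon)^L\le1/20.\tag{3}$$
*If $4$ divides $N$, then with probability at least $1-2^{-N/4}$, at least $N/4$ of the states $X_L,X_{2L},\dots,X_{NL}$ lie outside $G$.*

*Proof.* For $w\in\mathcal A^{L+1}$, let $\sqrt{\bar\pi(i)\bar\pi(j)}\,S_w(i,j)$ be the probability that the stationary reference starts at $i$, emits $w$ and is at $j$ at time $L$. Reversibility gives $S_w(i,j)=S_{w^*}(j,i)$ and $\bar\mu(w)=\bar\mu(w^*)$. Since $\bar\mu(w)\le\sum_{i,j}S_w(i,j)$, we also have
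$$\sum_{i,j}\sqrt{S_w(i,j)}\ge\sqrt{\bar\mu(w)}.\tag{4}$$

Write $W=Y_0^L$, and consider the event $E$ and its time reversal $E^*$ given by
$$E=\{\mu_{X_0}(W)\le R\bar\mu(W)\},\qquad E^*=\{\mu_{X_L}(W^*)\le R\bar\mu(W^*)\}.$$
On $E$ we have $\bar\mu(W)>0$ almost surely. On $L_2$ of the product of $\pi$ with the counting measure on $[d]$, define
$$(Ku)(x,i)=\sum_{j\in[d]}\mathbb E_x\left[1_{E\cap E^*}\sqrt{\frac{S_W(i,j)}{\bar\mu(W)}}\;u(X_L,j)\right].$$
This operator preserves nonnegativity. It is bounded because there are finitely many words, and it is self-adjoint because both chains are reversible.

A word $w\in\mathcal A^{NL+1}$ with blocks $w_1,\dots,w_N$ as in Lemma 5.1 satisfies
$$\bar\mu(w)=\sum_{i_0,\dots,i_N}\sqrt{\bar\pi(i_0)\bar\pi(i_N)}\prod_{s=1}^NS_{w_s}(i_{s-1},i_s).$$
By Cauchy–Schwarz,
$$\sqrt{\bar\mu(w)}\ge\sqrt{\bar\pi_\star}\,d^{-(N+1)/2}\sum_{i_0,\dots,i_N}\prod_{s=1}^N\sqrt{S_{w_s}(i_{s-1},i_s)}.$$
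Insert this in Lemma 5.1, and restrict the expectation to the event that $E\cap E^*$ holds in every block. This gives
$$Z_{NL}\ge\sqrt{\bar\pi_\star/d}\;(dR)^{-N/2}\langle1,K^N1\rangle.$$
Hence $\|K\|\le\sqrt{dR}\,(1-\varepsilon)^L$ by (2).

Now let $u\ge0$ be supported on $G$ with $\|u\|_{L_2(\pi)}=1$. Apply $K$ to the function $(x,i)\mapsto u(x)$, which has squared norm $d$. By (4) and (3),
$$\mathbb E[u(X_0)u(X_L)1_{E\cap E^*}]\le d\|K\|\le1/20.$$
By Cauchy–Schwarz and the definition of $G$,
$$\mathbb E[u(X_0)u(X_L)1_{E^c}]\le\big(\mathbb E[u(X_0)^21_{E^c}]\big)^{1/2}\le\sqrt\eta.$$
The same bound holds for the complement of $E^*$, by reversal. Therefore
$$\|1_GP^L1_G\|\le1/20+2\sqrt\eta\le1/8.$$

Split $X_L,\dots,X_{NL}$ into $N/2$ consecutive pairs. The probability that $k$ specified pairs all lie in $G\times G$ has the form $\langle1,A1\rangle$, where $A$ is a product of $k$ copies of $1_GP^L1_G$ and some copies of $P^L$. It is therefore at most $8^{-k}$. If fewer than $N/4$ of the states lie outside $G$, then at least $N/4$ pairs lie in $G\times G$. This has probability at most $2^{N/2}8^{-N/4}=2^{-N/4}$. ∎

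### 5.2 Linear decoders for the reference

We wish to write $\mu_x^\ell$ approximately as $\bar\mu_z^\ell$, with $z$ the mean of a bounded function of the observations. The laws $\bar\mu_i^\ell$ may be nearly linearly dependent. The next lemma chooses a norm in which this causes no loss.

**Lemma 5.3.** *Let $\kappa\in(0,1)$ and $\ell\ge0$. There are a Euclidean norm $|\cdot|_\ell$ on $\mathbb R^d$ and a map $\theta_\ell:\mathcal A^{\ell+1}\to\mathbb R^d$ with the following properties.*

1. *For all $z$ and $w$, we have $\|\bar\mu_z^\ell\|_1\le|z|_\ell$ and $|\bar\mu^\ell_z(w)|\le|z|_\ell\,\bar\mu(w)/\kappa$.*
2. *We have $|\theta_\ell(w)|_\ell\le\sqrt d$, and $\theta_\ell(w)$ is supported on $\bar f^{-1}(y)$, where $y$ is the first letter of $w$.*
3. *The bias $b_{\ell,i}=\sum_w\bar\mu_i(w)\theta_\ell(w)-e_i$ satisfies $|b_{\ell,i}|_\ell\le\kappa/\bar\pi(i)$.*

*Proof.* Put $a_w=(\bar\mu_i(w))_{i\in[d]}$ and $\Lambda=\kappa^2\operatorname{diag}(\bar\pi)^{-2}$. If $a_w=0$, set $\theta_\ell(w)=0$ and omit $w$ from the sums below. For positive definite $\Gamma$ define
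$$\lambda_w(\Gamma)=\sqrt{a_w\Gamma^{-1}a_w^T/d},\qquad\Phi(\Gamma)=\Lambda+\sum_w\frac{a_w^Ta_w}{\lambda_w(\Gamma)}.$$
If $\Gamma\preceq e^t\Gamma'$ with $t\ge0$, then $\Phi(\Gamma)\preceq e^{t/2}\Phi(\Gamma')$. So $\Phi$ contracts by a factor $1/2$ in the Thompson metric
$$\partial(\Gamma,\Gamma')=\min\{t\ge0:\ e^{-t}\Gamma'\preceq\Gamma\preceq e^t\Gamma'\},$$
which is complete on positive definite matrices. Let $\Gamma_\ell$ be the fixed point, write $\lambda_w=\lambda_w(\Gamma_\ell)$, and set
$$|z|_\ell^2=z\Gamma_\ell z^T,\qquad\theta_\ell(w)=a_w\Gamma_\ell^{-1}/\lambda_w.$$

Multiplying $\Gamma_\ell=\Phi(\Gamma_\ell)$ by $\Gamma_\ell^{-1}$ and taking traces gives $\sum_w\lambda_w\le1$. Hence
$$\|\bar\mu_z^\ell\|_1=\sum_w|a_wz^T|\le\Big(\sum_w\frac{(a_wz^T)^2}{\lambda_w}\Big)^{1/2}\le|z|_\ell.$$
From $\Gamma_\ell\succeq\Lambda$ we get $|z(i)|\le|z|_\ell\,\bar\pi(i)/\kappa$, which completes part 1.

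If $a_w\neq0$, then $|\theta_\ell(w)|_\ell^2=d$ by construction. Each $a_w$ is supported on the fibre of the first letter of $w$. So $\Gamma_\ell=\Phi(\Gamma_\ell)$ is block diagonal along the fibres of $\bar f$, and part 2 follows.

Finally, $\sum_wa_w(i)\theta_\ell(w)=e_i(\Gamma_\ell-\Lambda)\Gamma_\ell^{-1}$. Thus $|b_{\ell,i}|_\ell^2=e_i\Lambda\Gamma_\ell^{-1}\Lambda e_i^T\le\Lambda(i,i)$, which is part 3. ∎

### 5.3 Residuals

Under the reference, decoding at time $1$ should agree on average with decoding at time $0$ and then applying $\bar P$. For $\ell\ge1$ we therefore define
$$\psi_\ell(y_0,\dots,y_\ell)=\theta_{\ell-1}(y_1,\dots,y_\ell)-\theta_\ell(y_0,\dots,y_\ell)\bar P.$$
We measure this residual in the norm
$$\|z\|_{(\ell)}^2=\min\big\{|a|_{\ell-1}^2+|b|_\ell^2:\ z=a-b\bar P\big\}=z\big(\Gamma_{\ell-1}^{-1}+\bar P^T\Gamma_\ell^{-1}\bar P\big)^{-1}z^T,$$
whose inner product we denote by $\langle\cdot,\cdot\rangle_{(\ell)}$. Summing $\bar\mu_b^\ell$ over its first letter gives $\bar\mu^{\ell-1}_{b\bar P}$. So if $z=a-b\bar P$, Lemma 5.3(1) gives $\|\bar\mu_z^{\ell-1}\|_1\le|a|_{\ell-1}+|b|_\ell$. Consequently
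$$\|\bar\mu_z^{\ell-1}\|_1\le\sqrt2\,\|z\|_{(\ell)}.\tag{5}$$

For $\ell=0$, put $\psi_0(y)=1-\theta_0(y)\mathbf 1^T$, with the usual norm on $\mathbb R$. For all $\ell\ge0$ and all $w$ we then have $\|\psi_\ell(w)\|_{(\ell)}\le2\sqrt d$. Define
$$r_\ell(x)=\big\|\mathbb E_x\psi_\ell(Y_0^\ell)\big\|_{(\ell)}.$$

**Lemma 5.4.** *Let $R=2\sqrt d/\kappa$ and $\gamma=\eta^2/(8(L+1))$.*

1. *If $H=\bar H$, then $\mathbb E\,r_\ell(X_0)^2\le4\kappa d^{3/2}$ for every $\ell$.*
2. *For every $H$ and every $x\notin G$, we have $\mathbb E_x\sum_{\ell=0}^Lr_\ell(X_{L-\ell})^2\ge\gamma$.*

*Proof.* Suppose $H=\bar H$. For $\ell\ge1$,
$$\mathbb E_i\psi_\ell(Y_0^\ell)=\sum_j\bar P(i,j)b_{\ell-1,j}-b_{\ell,i}\bar P,$$
so Lemma 5.3(3) gives
$$r_\ell(i)\le\sum_j\bar P(i,j)\frac{\kappa}{\bar\pi(j)}+\frac\kappa{\bar\pi(i)}.$$
Also $r_0(i)=|b_{0,i}\mathbf 1^T|\le|b_{0,i}|_0\le\kappa/\bar\pi(i)$. By stationarity, $\mathbb E\,r_\ell(X_0)\le2\kappa d$. Since $r_\ell\le2\sqrt d$, part 1 follows.

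For part 2, put
$$z_\ell(x)=\mathbb E_x\theta_\ell(Y_0^\ell),\qquad\Delta_\ell(x)=\big\|\mu_x^\ell-\bar\mu^\ell_{z_\ell(x)}\big\|_1.$$
By Lemma 5.3(2), both measures in $\Delta_\ell(x)$ are supported on words beginning with $f(x)$. So $\Delta_0=r_0$, and for $\ell\ge1$ deleting the first letter preserves their distance. After the deletion they become $\mathbb E_x\mu_{X_1}^{\ell-1}$ and $\bar\mu^{\ell-1}_{z_\ell(x)\bar P}$. Moreover,
$$\mathbb E_xz_{\ell-1}(X_1)-z_\ell(x)\bar P=\mathbb E_x\psi_\ell(Y_0^\ell).$$
The triangle inequality and (5) now give
$$\Delta_\ell(x)\le\mathbb E_x\Delta_{\ell-1}(X_1)+\sqrt2\,r_\ell(x).$$
Iterating and applying Cauchy–Schwarz,
$$\Delta_L(x)^2\le2(L+1)\,\mathbb E_x\sum_{\ell=0}^Lr_\ell(X_{L-\ell})^2.$$

Since $|z_L(x)|_L\le\sqrt d$, Lemma 5.3(1) gives $\bar\mu_{z_L(x)}(w)\le R\bar\mu(w)/2$. Every word with $\mu_x(w)>R\bar\mu(w)$ thus contributes at least $\mu_x(w)/2$ to $\Delta_L(x)$. So $x\notin G$ implies $\Delta_L(x)\ge\eta/2$, which proves part 2. ∎

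## 6 PROOF OF THEOREM 3.1

Set
$$L=\Big\lceil\frac C\varepsilon\log\frac d{\varepsilon\delta}\Big\rceil,\qquad\kappa=\frac{\gamma\delta}{160\,d^{3/2}(L+1)},$$
with $\gamma$ and $R$ as in Lemma 5.4. Then $R=\mathcal O(d^2L^2/\delta)$, so (3) holds when the constant in $L$ is large enough.

Let $N$ be a multiple of $4$. The tester reads $Y_0,\dots,Y_{(N+1)L}$. For $s\in[N]$ and $0\le\ell\le L$, it puts $t=(s+1)L-\ell$ and computes
$$U_{\ell,s}=\big\langle\psi_\ell((Y_{t-\ell}^t)^*),\,\psi_\ell(Y_t^{t+\ell})\big\rangle_{(\ell)}.$$
It rejects if and only if
$$T=\sum_{s=1}^N\sum_{\ell=0}^LU_{\ell,s}>\frac{\gamma N}8.$$

For the analysis, let
$$V_s=\sum_{\ell=0}^Lr_\ell(X_{(s+1)L-\ell})^2\in[0,4d(L+1)].$$
For each $\ell$, apply Lemma 4.2 with $t_0=L-\ell$, $B=4d$ and $\zeta=\gamma/(20(L+1))$. By (1), the conditional mean there is $m=r_\ell^2$. Hence
$$\Big|T-\sum_{s=1}^NV_s\Big|\le\frac{\gamma N}{20}\tag{6}$$
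except with probability $4(L+1)\exp(-cN/(d^2L^4))$.

First assume $H=\bar H$. By Lemma 5.4(1), $\mathbb EV_s\le\gamma\delta/40$. Markov's inequality gives $\sum_sV_s\le\gamma N/20$ with probability at least $1-\delta/2$. Together with (6), this yields $T\le0.1\gamma N$, and the tester accepts.

Now assume $\mathrm{Distance}(H,\bar H)\ge\varepsilon$. The variable $V_s$ is a function of $X_{sL},\dots,X_{(s+1)L}$. By Lemma 5.4(2),
$$\mathbb E[V_s\mid X_0,\dots,X_{sL}]\ge\gamma\,1\{X_{sL}\notin G\}.$$
By Lemma 5.2, these conditional means sum to at least $\gamma N/4$, except with probability $2^{-N/4}$. The Azuma–Hoeffding inequality then gives $\sum_sV_s\ge\gamma N/5$, except with a further probability $\exp(-cN/(d^2L^4))$. Together with (6), this yields $T\ge0.15\gamma N$, and the tester rejects.

We have shown that, with $p_N=CL\exp(-cN/(d^2L^4))$,
$$\mathbb P(\text{false rejection})\le\delta/2+p_N,\qquad\mathbb P(\text{false acceptance})\le p_N.\tag{7}$$
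Taking $N=\mathcal O(d^2L^4\log(L/\delta))$ makes $p_N\le\delta/4$, and the length $(N+1)L$ is as claimed.

Appendix B computes $T$ within $0.02\gamma N$ in polynomial time, with failure probability at most $\delta/4$. An error of this size changes neither decision. ∎

Corollary 3.4 is deduced from (7) in Appendix C.

## 7 PROOF OF THEOREM 3.2

For a fully observed reference, one step of the future suffices. Let $p_x$ be the law of $Y_1$ under $\mathbb P_x$, let $q_x=\bar P(f(x),\cdot)$, and let
$$h(x)=1-\sum_j\sqrt{p_x(j)q_x(j)}=\frac12\sum_j\Big(\sqrt{p_x(j)}-\sqrt{q_x(j)}\Big)^2.$$

**Lemma 7.1.** *If $\mathrm{Distance}(H,\bar H)\ge\varepsilon$, then*
$$\mathbb P\Big(\sum_{t=1}^Nh(X_t)\le\frac{\varepsilon N}{28}\Big)\le2e^{-\varepsilon N/28}.$$

*Proof.* Put $g(x,x')=\big(q_x(f(x'))/p_x(f(x'))\big)^{1/4}$. Then $\mathbb E_xg(x,X_1)^2=1-h(x)$, and
$$\mathbb E_x(g(x,X_1)-1)^2\le\mathbb E_x(g(x,X_1)^2-1)^2\le2h(x).$$
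The operator $(Ku)(x)=\mathbb E_x[g(x,X_1)g(X_1,x)u(X_1)]$ on $L_2(\pi)$ is bounded by Cauchy–Schwarz. It is self-adjoint and preserves nonnegativity. By Cauchy–Schwarz, reversal of the path, and Lemma 5.1 with $L=1$,
$$\langle1,K^n1\rangle\le\mathbb E\prod_{t=1}^ng(X_{t-1},X_t)^2\le Z_n/\sqrt{\bar\pi_\star}.$$
So $\|K\|\le1-\varepsilon$ by (2).

Let $u\ge0$ have norm $1$, and put $\mathcal D=\langle u,(I-P)u\rangle$ and $\mathcal V=\langle u,hu\rangle\in[0,1]$. Let
$$A=u(X_0)g(X_0,X_1),\qquad A^*=u(X_1)g(X_1,X_0).$$
Write $A-A^*$ as the sum of $A-u(X_0)$, $u(X_0)-u(X_1)$ and $u(X_1)-A^*$. This gives $\mathbb E(A-A^*)^2\le3(2\mathcal V+2\mathcal D+2\mathcal V)$. Therefore
$$1-\varepsilon\ge\mathbb E[AA^*]=\mathbb EA^2-\tfrac12\mathbb E(A-A^*)^2\ge1-7\mathcal V-3\mathcal D.$$
It follows that $\mathcal D+\mathcal V\ge\varepsilon/7$, and so
$$\frac{\langle u,Pu\rangle}{\langle u,e^hu\rangle}\le\frac{1-\mathcal D}{1+\mathcal V}\le1-\frac\varepsilon{14}.$$
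By (2), $\|e^{-h/2}Pe^{-h/2}\|\le1-\varepsilon/14$. Hence $\mathbb E\exp(-\sum_{t=1}^Nh(X_t))\le e^{-\varepsilon(N-1)/14}$, and Markov's inequality finishes the proof. ∎

Let $\tau=\varepsilon/(28d)$ and define
$$\psi(i,j)=\left(\frac{1\{k=j\}-\bar P(i,k)}{\sqrt{\bar P(i,k)+\tau}}\right)_{k\in[d]},\qquad U_t=\langle\psi(Y_t,Y_{t-1}),\psi(Y_t,Y_{t+1})\rangle.$$
The tester rejects if and only if $T=\sum_{t=1}^NU_t>\varepsilon N/200$.

With $q=\bar P(Y_t,\cdot)$, $j=Y_{t-1}$ and $j'=Y_{t+1}$, we have
$$U_t=\frac{1\{j=j'\}}{q(j)+\tau}-\frac{q(j)}{q(j)+\tau}-\frac{q(j')}{q(j')+\tau}+\sum_k\frac{q(k)^2}{q(k)+\tau}.$$
So $T$ is a centred, weighted count of immediate returns, and it can be computed in time $\mathcal O(N+d^2)$. The last three terms sum to a number in $[-2,1]$, whence $|U_t|\le2/\tau$.

By (1), the conditional mean of $U_t$ given $X_t=x$ is
$$\chi(x)=\sum_j\frac{(p_x(j)-q_x(j))^2}{q_x(j)+\tau}.$$
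Its conditional second moment satisfies
$$v(x)\le8+2\sum_j\frac{p_x(j)^2}{(q_x(j)+\tau)^2}\le12d+\frac{4\chi(x)}\tau.$$
Apply Lemma 4.2 with $L=1$, $\lambda=\tau/1000$ and $\beta=\log(8/\delta)$. For $N\ge Cd\varepsilon^{-2}\log(1/\delta)$, with probability at least $1-\delta/2$,
$$\Big|T-\sum_{t=1}^N\chi(X_t)\Big|\le\frac12\sum_{t=1}^N\chi(X_t)+\frac{\varepsilon N}{400}.\tag{8}$$

If $H=\bar H$, then $\chi=0$, and (8) implies acceptance.

Suppose instead that $\mathrm{Distance}(H,\bar H)\ge\varepsilon$. For numbers $p,q\ge0$, the quantity $(\sqrt p-\sqrt q)^2$ is at most $2(p-q)^2/(q+\tau)$ if $p+q\ge\tau$, and at most $\tau$ otherwise. Thus $h\le\chi+\varepsilon/56$. By Lemma 7.1, $\sum_t\chi(X_t)\ge\varepsilon N/56$ with probability at least $1-\delta/2$. Then (8) gives
$$T\ge\frac{\varepsilon N}{112}-\frac{\varepsilon N}{400}>\frac{\varepsilon N}{200},$$
and the tester rejects. ∎

## 8 LOWER BOUNDS

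For each part of Theorem 3.3 we fix the length $n$ and construct a random alternative $H_\xi$ that is $\varepsilon$-far from the reference for every $\xi$. If a tester with error $2/5$ exists, then the law of $Y_0^n$, averaged over $\xi$, is at total variation distance at least $1/5$ from $\bar\mu^n$. By Pinsker's inequality, its Kullback–Leibler divergence from $\bar\mu^n$ satisfies
$$\mathrm{KL}\ge2/25.\tag{9}$$

Both constructions use the following graph, which is built in Appendix D.

**Lemma 8.1.** *For $k\ge16$ and $n\ge1$, there is a finite connected $k$-regular graph with a colouring $\mathrm{col}:V\to[k]$ of its vertices such that:*

1. *Every vertex has exactly one neighbour of each colour.*
2. *For $1\le\ell<t\le n$, the simple random walk $(v_t)$ uses the same edge at steps $t-\ell$ and $t$ with probability at most $2^\ell k^{-(\ell+1)/2}$.*

By the first property, the colours seen by the stationary walk are iid uniform. Together with $v_0$, they determine the walk.

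### 8.1 Proof of Theorem 3.3(1)

Let $k=d/2$, identify $\mathcal A$ with $[k]\times\{\pm1\}$, and put $a=\sqrt{8\varepsilon}\le1/2$. Give each edge of the graph an independent uniform sign $\xi_{vv'}$. The chain $H_\xi$ has states $(v,s)\in V\times\{\pm1\}$ and output $(\mathrm{col}(v),s)$. For adjacent $v,v'$ its transition probabilities are
$$P_\xi\big((v,s),(v',s')\big)=\frac{1+a\,\xi_{vv'}ss'}{2k}.$$
This matrix is symmetric and irreducible.

Given the starting state, the output determines the hidden path. Since $\sqrt{\mu(w)}\le\sum_x\sqrt{\mu_x(w)}$, we obtain
$$Z_t\le2|V|\left(\frac{\sqrt{1+a}+\sqrt{1-a}}2\right)^t\le2|V|\left(1-\frac{a^2}8\right)^t.$$
So the distance is at least $\varepsilon$.

Revealing the walk $(v_t)$ can only increase the divergence. Put $\sigma_t=s_{t-1}s_t$. Given the walk, and after averaging over $\xi$, the groups of signs $\sigma_t$ belonging to different edges are independent. For an edge used $N_e$ times, the $\chi^2$-divergence of its group from uniform signs satisfies
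$$1+\chi^2=\frac{(1+a^2)^{N_e}+(1-a^2)^{N_e}}2=\sum_j\binom{N_e}{2j}a^{4j}\le\exp\left(a^4\binom{N_e}2\right).$$
The Kullback–Leibler divergence is at most $\log(1+\chi^2)$. Lemma 8.1 therefore gives
$$\mathrm{KL}\le a^4\,\mathbb E\sum_e\binom{N_e}2\le a^4n\sum_{\ell\ge1}2^\ell k^{-(\ell+1)/2}\le\frac{4a^4n}k=\frac{512\,\varepsilon^2n}d.$$
The claim follows from (9). ∎

### 8.2 Proof of Theorem 3.3(2)

In the previous construction, evidence comes only from using a perturbed edge twice. We now arrange that this happens at rate about $1/J$, and that each occurrence has a far likelier innocent explanation. This reduces the divergence per step to $1/J^2$.

**The reference.** A *key* is a polynomial of degree less than $D$ over $\mathbb F_q$, so there are $J=q^D$ keys. For a key $j$, let $\nu_j$ be the equal mixture of the uniform law on the graph of $j$ and the uniform law on $\mathbb F_q^2$. Then
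$$\nu_j(o)\le(q+1)\,\nu_{j'}(o)\quad\text{for all }j,j',o.\tag{10}$$

Let $B=40D$. From $B$ samples of $\nu_j$, decode a key whose graph contains the most samples. The true graph contains at most $B/4$ samples with probability at most $e^{-B/8}$. Every other graph has $\nu_j$-mass at most $D/q$. So the decoder errs with probability at most
$$e^{-5D}+q^D\,2^{40D}(D/q)^{10D}\le e^{-5}+2^{-14}\le1/40.\tag{11}$$

Put $\omega=1/(40B)$ and $k=(24q)^4$, and let
$$\Theta(j,j')=(1-\omega)1\{j=j'\}+\omega/J.$$
The reference has states $(i,j,o,s)$, where $i\in[k]$, $j$ is a key, $o\in\mathbb F_q^2$ and $s=\pm1$. It moves to $(i',j',o',s')$ with probability $\Theta(j,j')\nu_{j'}(o')/(2k)$, and it outputs $(i,o,s)$. It is irreducible, and reversible with respect to the weights $\nu_j(o)$. It has $2kq^{D+2}\le q^{D+10}$ states.

**The alternatives.** Consider unordered pairs $e=\{(v,j),(v',j')\}$ with $v,v'$ adjacent in the graph of Lemma 8.1. Put $\xi(e)=0$ if $j=j'$. Otherwise let $\xi(e)$ be an independent uniform sign.

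The chain $H_\xi$ has states $(v,j,o,s)$ and output $(\mathrm{col}(v),o,s)$. For $v'$ adjacent to $v$, it moves to $(v',j',o',s')$ with probability
$$\frac{\Theta(j,j')\nu_{j'}(o')}{2k}\Big(1+\tfrac12\,ss'\,\xi(\{(v,j),(v',j')\})\Big).$$
This chain is also irreducible and reversible with respect to the weights $\nu_j(o)$.

Write its trajectory as $(v_t,K_t,O_t,s_t)$, and put
$$E_t=\{(v_{t-1},K_{t-1}),(v_t,K_t)\},\qquad\sigma_t=s_{t-1}s_t.$$
The walk $(v_t)$, the process $(K_t,O_t)$ and $\xi$ are independent. Given all three, the signs $\sigma_t$ are independent with means $\xi(E_t)/2$. Under the reference, these signs are uniform and independent of everything else.

**Every alternative is far.** Fix $\xi$ and cut a long trajectory into $N$ blocks of $2B$ letters. In the block occupying times $t-B,\dots,t+B-1$, decode a key $\hat j$ from the first half and a key $\hat j'$ from the second half. For $u\in V$, let $(v_t^u)$ be the walk from $u$ that follows the observed colours. Give the block the score
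$$\sigma_t\,\xi\big(\{(v^u_{t-1},\hat j),(v_t^u,\hat j')\}\big)\in[-1,1].$$

Under the reference, and given the colours and $(O_t)$, the scores are independent with mean zero.

Under $H_\xi$, take $u=v_0$ and condition on $v_0$ and on the trajectory before the block. If $K_{t-1}=K_t$, the score has mean zero. A change of key at time $t$ has probability at least $\omega/2$. Given such a change, the block contains another change with probability at most $2B\omega=1/20$. So by (11), both decoded keys are correct with conditional probability at least $9/10$. The score has mean $1/2$ when they are correct, and mean at least $-1/2$ otherwise. Its conditional mean is therefore at least
$$\frac\omega2\left(\frac9{20}-\frac1{20}\right)=\frac\omega5.$$

Let $F$ be the event that the total score is at least $\omega N/10$ for some $u\in V$. By the Azuma–Hoeffding inequality,
$$\bar\mu(F)\le|V|e^{-\omega^2N/200},\qquad\mu(F^c)\le e^{-\omega^2N/200}.$$
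For every $t\ge2BN$, Cauchy–Schwarz gives $Z_t\le\sqrt{\bar\mu(F)}+\sqrt{\mu(F^c)}$. Letting $N\to\infty$,
$$\mathrm{Distance}(H_\xi,\bar H)\ge1-e^{-\omega^2/(800B)}\ge c/D^3.$$

**The mixture is close to the reference.** Let $\xi$ be random again, and let $\mathcal G_t$ be generated by $v_0^n$, $O_0^n$ and $\sigma_1,\dots,\sigma_{t-1}$. A sign with mean $m$ has divergence at most $m^2$ from a uniform sign. Revealing the walk and using the chain rule gives
$$\mathrm{KL}\le\sum_{t=1}^n\mathbb E\big[\mathbb E[\sigma_t\mid\mathcal G_t]^2\big].$$

Given $\mathcal G_t$ and all the keys, $\xi(E_t)$ has mean zero unless $K_{t-1}\ne K_t$ and $E_t=E_{t-\ell}$ for some $1\le\ell<t$. In that case both of the following events hold:
$$A_\ell=\big\{\{v_{t-\ell-1},v_{t-\ell}\}=\{v_{t-1},v_t\}\big\},$$
$$F_\ell=\big\{\{K_{t-\ell-1},K_{t-\ell}\}=\{K_{t-1},K_t\},\ K_{t-1}\ne K_t\big\}.$$
Hence
$$|\mathbb E[\sigma_t\mid\mathcal G_t]|\le\sum_{\ell=1}^{t-1}1_{A_\ell}\,\mathbb P(F_\ell\mid\mathcal G_t).\tag{12}$$

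We claim that $\mathbb P(F_\ell\mid\mathcal G_t)\le(8q)^\ell/J$. Condition further on $\xi$ and on all keys except $K_{t-\ell},\dots,K_{t-1}$. The conditional law of these $\ell$ keys is proportional to
$$\prod_{r=t-\ell}^t\Theta(K_{r-1},K_r)\cdot\prod_{r=t-\ell}^{t-1}\nu_{K_r}(O_r)\Big(1+\tfrac12\sigma_r\xi(E_r)\Big).$$
By (10), the second product varies by a factor of at most $(3(q+1))^\ell\le(4q)^\ell$. It remains to show that $F_\ell$ has probability at most $2^\ell/J$ under the law proportional to the first product. Write $j=K_{t-\ell-1}$ and $j'=K_t$.

- If $j=j'$, the constant path has weight at least $(1-\omega)^{\ell+1}\ge2^{-\ell}$. Paths in $F_\ell$ end with a change to the prescribed key $j'$, so their total weight is at most $\omega/J$.
- If $j\ne j'$, the total weight is $\Theta^{\ell+1}(j,j')\ge\omega/J$. Paths in $F_\ell$ both begin and end with a change from $j$ to $j'$, so their total weight is at most $(\omega/J)^2$.

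This proves the claim. By (12), Minkowski's inequality and Lemma 8.1,
$$\big\|\mathbb E[\sigma_t\mid\mathcal G_t]\big\|_{L_2}\le\frac1J\sum_{\ell\ge1}(8q)^\ell\big(2^\ell k^{-\ell/2}\big)^{1/2}=\frac1J\sum_{\ell\ge1}\Big(\frac{\sqrt2}3\Big)^\ell\le\frac1J.$$
So $\mathrm{KL}\le n/J^2$. By (9),
$$n\ge\frac2{25}\,q^{2D}=\frac2{25}\,d^{\,2-20/(D+10)}.\qquad∎$$

### 8.3 Both assumptions are needed

Definition 4.1 makes sense for any stationary hidden chain, reversible or not.

**Proposition 8.2.** *Let the reference produce iid fair bits, and let $\varepsilon=1/5$. No finite length allows testing with error $2/5$ if the unknown finite chain is either (i) stationary but not necessarily reversible, or (ii) reversible but started from an arbitrary state.*

*Proof.* Given $n$, label the states $0,\dots,n$ with independent fair bits. For (i), use the deterministic cycle with a uniform start. For (ii), start at $0$ and use the birth and death chain that moves down with probability $1/(100n)$ and up otherwise, holding when a move is blocked.

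In both cases, the law of $Y_0^n$ averaged over the labels is within $1/100$ of uniform in total variation. In both cases, the square roots of the entries in each row of the transition matrix sum to at most $1.1$. So for every labelling, $Z_t\le(n+1)(1.1/\sqrt2)^t$, and the distance exceeds $1/5$. ∎

## 9 CONCLUSION

Under a stationary or warm start, detailed balance suffices to test a finite reversible model against reversible systems of any size, without knowledge of their mixing or memory. The cost is governed by the number of states of the model. It is linear in that number when the states are observed. When they are hidden, the optimal exponent tends to $2$ as $\varepsilon\to0$. The optimal dependence on $\varepsilon$ for hidden references and the optimal length in Corollary 3.4 remain open.

# Appendix

## A PROOF OF LEMMA 4.2

Let $(Q_s)$ be adapted to a filtration $(\mathcal F_s)$, with $|Q_s|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the exponential of the partial sums of $Q_s-\mathbb E[Q_s+Q_s^2\mid\mathcal F_{s-1}]$ is a supermartingale. So with probability at least $1-e^{-\beta}$,
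$$\sum_sQ_s\le\sum_s\mathbb E[Q_s+Q_s^2\mid\mathcal F_{s-1}]+\beta.\tag{13}$$

First apply (13) to $Q_s=\lambda U_s$ with $\mathcal F_{s-1}=\sigma(X_t:t\le t_s)$. This gives $\lambda\sum_sU_s\le\sum_sQ'_s+\beta$, where
$$Q'_s=\mathbb E[\lambda U_s+\lambda^2U_s^2\mid X_0,\dots,X_{t_s}].$$
By the Markov property, $Q_s'$ is a function of $X_{t_{s-1}},\dots,X_{t_s}$. Also $|Q'_s|\le3/4$.

Next apply (13) to $Q'_N,\dots,Q'_1$ in this order, conditioning $Q'_s$ on $\sigma(X_t:t\ge t_s)$. By the Markov property, this is the same as conditioning on $X_{t_s}$. The conditional mean of $Q'_s$ is $(\lambda m+\lambda^2v)(X_{t_s})$. By Jensen's inequality, its conditional second moment is at most $\frac94\lambda^2v(X_{t_s})$. Thus, with probability at least $1-2e^{-\beta}$,
$$\lambda\sum_s\big(U_s-m(X_{t_s})\big)\le4\lambda^2\sum_sv(X_{t_s})+2\beta.$$

Repeating the argument for $-U_s$ proves the first claim. For the second, use $v\le B^2$ and take $\lambda=\zeta/(8B^2)$ and $\beta=\lambda\zeta N/4$. ∎

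## B RUNNING TIME IN THEOREM 3.1

We count arithmetic operations. Each $a_w$ is a product of $\ell$ submatrices of $\bar P$ applied to a vector, so the only difficulty is to approximate $\Gamma_\ell$.

For $\Gamma\succeq\Lambda$, the matrix $\Phi(\Gamma)-\Lambda$ is the mean, over $w\sim\bar\mu^\ell$, of
$$\Xi_w=\frac{a_w^Ta_w}{\lambda_w(\Gamma)\bar\mu(w)}.$$
We have $a_w^Ta_w\preceq(a_w\Gamma^{-1}a_w^T)\Gamma$ and $a_w\Gamma^{-1}a_w^T\le a_w\Lambda^{-1}a_w^T\le\bar\mu(w)^2/\kappa^2$. Hence
$$0\preceq\Xi_w\preceq(\sqrt d/\kappa)\,\Gamma.$$
Put $\varrho=\log(1+\sqrt d/\kappa)$. Then $\partial(\Lambda,\Phi(\Lambda))\le\varrho$, and so $\partial(\Lambda,\Gamma_\ell)\le2\varrho$ by contraction.

Suppose that $\Gamma\succeq\Lambda$ and $\partial(\Gamma,\Gamma_\ell)\le2\varrho$. Then $\partial(\Gamma,\Phi(\Gamma))\le3\varrho$, so $\Xi_w\preceq e^{4\varrho}\Phi(\Gamma)$. Let $\zeta\in(0,1)$, and let $\Gamma'$ be $\Lambda$ plus the average of $\Xi_w$ over words simulated from the reference. Apply Hoeffding's inequality to the entries of $\Phi(\Gamma)^{-1/2}\Xi_w\Phi(\Gamma)^{-1/2}$. It shows that $\mathrm{poly}(d,1/\kappa,1/\zeta)\log(2/\delta')$ words give $\partial(\Gamma',\Phi(\Gamma))\le\zeta/4$ with probability at least $1-\delta'$. In that case $\Gamma'\succeq\Lambda$ and
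$$\partial(\Gamma',\Gamma_\ell)\le\tfrac12\partial(\Gamma,\Gamma_\ell)+\zeta/4\le2\varrho.$$
Starting from $\Lambda$, a total of $\mathcal O(\log(2+\varrho/\zeta))$ such steps gives $\hat\Gamma_\ell$ with $\partial(\hat\Gamma_\ell,\Gamma_\ell)\le\zeta$. Choose $\delta'$ so that the total failure probability, over all steps and all $\ell\le L$, is at most $\delta/4$.

Replacing $\Gamma_\ell$ by $\hat\Gamma_\ell$ changes each $\theta_\ell(w)$ by $\mathcal O(\zeta\sqrt d)$ in $|\cdot|_\ell$, as one sees in coordinates where $\Gamma_\ell=I$. It changes the Gram matrix of $\langle\cdot,\cdot\rangle_{(\ell)}$ by at most $\zeta$ in $\partial$. Each $U_{\ell,s}$ therefore changes by $\mathcal O(\zeta d)$. With $\zeta=c\gamma/(dL)$, the statistic $T$ changes by at most $0.02\gamma N$. The quantities $L$, $N$, $1/\kappa$ and $1/\zeta$ are all polynomial in $d$, $1/\varepsilon$ and $1/\delta$. ∎

## C PROOF OF COROLLARY 3.4

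Splitting a state into two equally likely copies preserves irreducibility, reversibility and the output law. We may therefore restrict attention to references with exactly $d$ states.

Let $L$ be as in Section 6, and put $n=(N+1)L$ and $b=\lceil12nd^2/\delta\rceil$. Let $\mathcal N$ consist of the references on $[d]$, with any output map, whose edge measure $\operatorname{diag}(\bar\pi)\bar P$ is proportional to a symmetric matrix with entries in $[b+1]$. Then $|\mathcal N|\le d^d(b+1)^{d^2}$. Run the test of Section 6 for every member of $\mathcal N$ on the same trajectory, and accept if at least one of them accepts.

We can choose $N=\mathcal O(d^4L^4\log(dL/\delta))$ so that $|\mathcal N|p_N\le\delta/4$. If $H$ is $\varepsilon$-far from every reference with $d$ states, then (7) and a union bound show that we accept with probability at most $\delta/4$.

Suppose that $H=(P,\pi,f)$ is a reference on $[d]$, with edge measure $Q$. Let $Q'$ be proportional to $\lfloor bQ\rfloor+1$, taken entry-wise, and let $H'=(P',\pi',f)\in\mathcal N$ be the corresponding reference. Since $Q'\ge bQ/(b+d^2)$, we have $d_{\rm TV}(Q,Q')\le d^2/b$. Coupling step by step, the two stationary path laws differ in total variation by at most
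$$d_{\rm TV}(\pi,\pi')+n\sum_i\pi(i)\,d_{\rm TV}\big(P(i,\cdot),P'(i,\cdot)\big)\le(2n+1)\,d_{\rm TV}(Q,Q')\le\delta/4.$$
By (7), the test for $H'$ accepts the trajectory of $H$ with probability at least $1-\delta/2-p_N-\delta/4\ge1-\delta$. ∎

## D PROOF OF LEMMA 8.1

Take the free product of groups of order two with generators $g_{ij}=g_{ji}$, for $i,j\in[k]$. A free product of finitely many finite groups is residually finite (Gruenberg, 1957). So it has a finite quotient in which no nonempty reduced word of length at most $2n+2$ is trivial.

Consider pairs $(g,i)$, with $g$ in this quotient and $i\in[k]$. Join $(g,i)$ to $(gg_{ij},j)$ for every $j\in[k]$, and give $(g,i)$ the colour $i$. The adjacency relation is symmetric, and each vertex has exactly one neighbour of each colour. A non-backtracking path spells a reduced word, so the girth exceeds $2n+2$. Let $V$ be a connected component.

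During the $\ell$ steps that follow the use of an edge $e$, the walk stays in a tree around $e$. Call a step *inward* if it crosses $e$ or moves towards $e$. Given the past, each step is inward with probability $1/k$. If the last of these $\ell$ steps crosses $e$, then at least half of the preceding $\ell-1$ steps are inward. So at least $(\ell+1)/2$ of the $\ell$ steps are inward. A union bound over the set of inward steps gives probability at most $2^\ell k^{-(\ell+1)/2}$. ∎
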